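# The conditional moment algorithm with non-Euclidean neighbourhoods: a dimension threshold for log-concave objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional moment algorithm seeks the maximizer of a positive function by moving repeatedly to the centre of gravity of a neighbourhood of mass $\alpha$. It was analysed for Euclidean balls but is implemented with boxes. We study it for the balls of an arbitrary norm on $\mathbb R^n$, with $\alpha$ constant and small. In the plane, for every norm and every $C^1$ strictly log-concave objective, the iterates converge from all points of a given bounded set once $\alpha$ is small enough. This fails for every non-Euclidean norm when $n\ge3$: a single $C^\infty$ strictly log-concave objective has, for every small $\alpha$, an open set of starting points from which the iterates do not converge. When $n\ge4$, the iteration can have positive topological entropy. Both examples come from a general theorem: with any non-Euclidean norm and a suitable log-concave objective, the algorithm approximately integrates any given smooth autonomous scalar differential equation of order at most $n-1$.

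## 1. Introduction

Many optimization methods replace the derivatives of an objective by local averages. Consider the problem

$$\max_{x\in\mathbb R^n}G(x),\tag{1}$$

where $G$ is positive and integrable. Wang et al. [11] proposed to surround the current point by a neighbourhood of prescribed $G$-mass and to move to its centre of gravity. Their theory uses Euclidean balls. To make the integrals affordable, their algorithm uses boxes, and all their experiments are in one or two dimensions. It is natural to ask whether the change of shape affects convergence, and whether planar experiments could reveal it.

The method is a nearest-neighbour form of the mean shift iteration of Fukunaga and Hostetler [4]. Convergence of mean shift was proved for the Epanechnikov kernel by Huang, Fu and Sidiropoulos [6], and for a wide class of kernels by Yamasaki and Tanaka [12]. These results assume radial symmetry, which supplies a function that changes monotonically along the iterates. Razakarivony and Barrau [8] allow general distances. They preserve monotonicity by replacing the centre of gravity with a minimizer of the summed distances, so their theorem does not cover the centre of gravity of a box.

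One might expect the shape to be irrelevant for small neighbourhoods, where mean shift resembles gradient ascent (see Arias-Castro and Qiao [1]), especially if $\log G$ is concave. We show that the answer depends on the dimension. For a non-Euclidean norm, consider the following property:

*For every $C^1$ strictly log-concave objective and every bounded set of starting points, the iterates converge whenever the mass is constant and small enough.*

We prove that this property holds if $n=2$ and fails if $n\ge3$. For $n\ge4$ the iteration can be chaotic. In our smooth examples the oscillations shrink with the mass. If $G$ is allowed a crease along one hyperplane, their amplitude stays bounded below as the mass tends to zero. Smooth convex counterexamples for other algorithms were constructed by Bolte and Pauwels [2].

Section 2 describes the method. Section 3 proves the planar convergence theorem and the theorem on differential equations. Section 4 derives the examples, and Section 5 concludes.

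## 2. The conditional moment algorithm in a general norm

### 2.1. The basic idea

Let $B(x)$ be the Euclidean ball of mass $\alpha$ about $x$, let $T(x)$ be its centre of gravity, and put $\Phi(x)=\alpha^{-1}\int_{B(x)}|y-x|^2G(y)\,dy$. Among sets of mass $\alpha$, the ball $B(T(x))$ has the least second moment about $T(x)$. Hence

$$\Phi(T(x))\le\Phi(x)-|T(x)-x|^2.$$

This is the concentration-step argument of Rousseeuw and Van Driessen [9]. It shows that, with Euclidean balls, the steps tend to zero for every objective.

For other norms two different mechanisms operate. Log-concavity bounds the curl of $T(x)-x$ by a multiple of its negative divergence, and in the plane this prevents circulation. However, a non-Euclidean neighbourhood that straddles a ridge of $G$ can be pushed along the ridge. We can prescribe this push without destroying log-concavity, and a ridge of dimension two leaves room to circulate.

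### 2.2. The method

Let $K$ be the unit ball of a norm on $\mathbb R^n$, $n\ge2$, and let $|K|$ be its volume. The norm is *non-Euclidean* if $K$ is not an ellipsoid. Boxes of fixed proportions are the main example.

Throughout, $G=e^{-V}$ is integrable and $V:\mathbb R^n\to\mathbb R$ is convex. We call $G$ strictly or strongly log-concave if $V$ is strictly or strongly convex. For $0<\alpha<\int G$, define $d=d(x)$ and $T=T_\alpha$ by

$$\int_{x+dK}G(y)\,dy=\alpha,\qquad T(x)=\frac1\alpha\int_{x+dK}y\,G(y)\,dy.\tag{2}$$

An *orbit* is a sequence $x^{k+1}=T(x^k)$. The mass is constant along an orbit; the adaptive rules of [11] for the mass and the side lengths are not considered. As $\alpha\to0$, we have $d\to0$ uniformly on bounded sets.

Let $Y$ be uniformly distributed on $K$, so that $\mathbb EY=0$. A linear change of variables only rescales $\alpha$, so we assume $\mathbb E[YY^{\mathsf T}]=I$. Then (2) becomes

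$$\alpha=|K|d^n\,\mathbb EG(x+dY),\qquad T(x)=x+d\,\frac{\mathbb E[Y\,G(x+dY)]}{\mathbb EG(x+dY)}.\tag{3}$$

Since $G$ is locally Lipschitz, and translations and dilations act continuously on $L^1_{\rm loc}$, these expectations are $C^1$ in $(x,d)$. The mass has positive derivative in $d$, so $d$ and $T$ are $C^1$. We also define

$$X_\rho V(x)=\rho^{-1}\,\mathbb E[Y\,V(x+\rho Y)].$$

## 3. Theoretical properties of the method

### 3.1. Estimates for one step

In this subsection all constants depend only on $K$. We begin by expanding the step.

**Lemma 3.1.** *Let $V$ be $L$-Lipschitz on $x+\max(d,\rho)K$, where $Ld\le1$. Then*

$$T(x)=x-d^2\big(X_dV(x)+O(L^2d)\big),\tag{4}$$

$$X_\rho V(x)=O(L),\qquad X_dV(x)-X_\rho V(x)=O(L\,|d/\rho-1|).$$

*If $V\in C^1$, then $X_\rho V\to\nabla V$ locally uniformly as $\rho\to0$.*

**Proof.** We have

$$G(x+dY)/G(x)=1-\big(V(x+dY)-V(x)\big)+O(L^2d^2).$$

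Substitution in (3) gives (4). The other statements follow from $X_\rho V(x)=\mathbb E\big[Y\,(V(x+\rho Y)-V(x))/\rho\big]$ and $\mathbb E[YY^{\mathsf T}]=I$. ∎

Next we show that the radial derivative of a convex function controls its whole gradient on average.

**Lemma 3.2.** *Let $f$ be convex on $\mathbb R^n$ with $f\ge f(0)=0$, and put $J=\mathbb E\langle Y,\nabla f(Y)\rangle$. Then $\mathbb Ef(Y)\le J$ and $\mathbb E|\nabla f(Y)|\le CJ$.*

**Proof.** Convexity gives $f(y)\le\langle y,\nabla f(y)\rangle$ almost everywhere, which proves the first bound. Let $\nu$ be the outer normal of $K$. By the divergence theorem,

$$\int_{\partial K}f\,\langle y,\nu\rangle=|K|\big(J+n\,\mathbb Ef(Y)\big)\le(n+1)|K|J.$$

Here $\langle y,\nu\rangle$ is at least the inradius of $K$. On any chord, the total variation of a non-negative convex function is at most the sum of its two end values. Integrating over chords parallel to the $i$th axis gives $\int_K|\partial_if|\le\int_{\partial K}f\le CJ$. ∎

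It follows that the Jacobian of the step is controlled by its trace, however degenerate $V$ may be.

**Lemma 3.3.** *There are $\ell_0,C>0$ with the following property. If $V$ is strictly convex and $L$-Lipschitz near $x+dK$, and $\ell=Ld\le\ell_0$, then $M=I-T'(x)$ satisfies*

$$0<\operatorname{tr}M\le C\ell,\qquad \|M\|\le C\operatorname{tr}M.\tag{5}$$

**Proof.** After translating, dilating and rescaling $G$, we may assume $x=0$, $d=1$ and $V(0)=0$. Write $V(y)=\langle g,y\rangle+f(y)$, where $g$ is a subgradient at $0$. Lemma 3.2 applies to $f$, and we have $|g|\le\ell$ and $0<J\le C\ell$.

Let $\tilde{\mathbb E}$ and $\operatorname{Cov}$ refer to the law on $K$ with density proportional to $G$. Differentiating (3) gives

$$\nabla d=\frac{\tilde{\mathbb E}\nabla V}{n-\tilde{\mathbb E}\langle Y,\nabla V\rangle},\qquad 
M=\operatorname{Cov}(Y,\nabla f)+\Big(\operatorname{Cov}(Y,\langle Y,\nabla V\rangle)-\tilde{\mathbb E}Y\Big)(\nabla d)^{\mathsf T},$$

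where the gradients of $V$ and $f$ are evaluated at $Y$.

The density of this law relative to the uniform law is $1+O(\ell)$. Also $e^{-V}-1=-V(1+O(\ell))$ on $K$. By Lemma 3.2,

$$\operatorname{Cov}(Y,\nabla f)=\mathbb E[Y\nabla f^{\mathsf T}]+O(\ell J),$$

and each of the three vectors

$$-\tilde{\mathbb E}Y,\qquad \operatorname{Cov}(Y,\langle Y,\nabla V\rangle),\qquad n\nabla d$$

equals $g+O(\ell|g|+J)$. Therefore

$$M=\mathbb E[Y\nabla f^{\mathsf T}]+\frac2n\,gg^{\mathsf T}+O\big(\ell(J+|g|^2)\big).$$

The first matrix has trace $J$ and norm $O(J)$. For small $\ell$, it follows that $\operatorname{tr}M$ is comparable to $J+|g|^2$ and that $\|M\|=O(J+|g|^2)$. ∎

### 3.2. Convergence in the plane

We now use (5) to obtain a discrete form of Bendixson's criterion. The last step of the proof is the familiar argument for equilibria with one neutral direction (compare Hale and Raugel [5]).

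**Theorem 3.1.** *Let $n=2$, let the norm be arbitrary, and let $G$ be strictly log-concave. For every compact convex set $\Omega$ there is $\alpha_0>0$ such that, for $\alpha<\alpha_0$, every orbit contained in $\Omega$ converges.*

**Proof.** Put $D(x)=T(x)-x$. With $C$ from (5), fix $\varepsilon>0$ such that $4C\varepsilon<1-2\varepsilon$. By Lemma 3.3, for small $\alpha$ we have on $\Omega$

$$\|D'\|\le\varepsilon,\qquad\operatorname{div}D<0,\qquad|\operatorname{curl}D|\le-2C\operatorname{div}D.\tag{6}$$

(a) Call a directed segment in $\Omega$, with vector $v\ne0$, *aligned* if $|D-v|\le2\varepsilon|v|$ at all its points. We claim that no closed polygon consists of aligned segments.

Suppose that one does. Cutting its edges at all vertices and crossing points gives a closed directed walk in a plane graph, and this walk contains a directed cycle. The cycle cannot be one segment traversed both ways, because $\langle D,v\rangle>0$ on an aligned segment. It therefore bounds a polygonal domain $O\subset\Omega$.

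Let $\mathbf t$ be its unit tangent and $\nu$ its outer normal. Alignment gives

$$\langle D,\mathbf t\rangle>0,\qquad |\langle D,\nu\rangle|\le\frac{2\varepsilon}{1-2\varepsilon}\langle D,\mathbf t\rangle.$$

By Green's theorem and (6),

$$0<\oint\langle D,\mathbf t\rangle\le\int_O|\operatorname{curl}D|\le-2C\oint\langle D,\nu\rangle\le\frac{4C\varepsilon}{1-2\varepsilon}\oint\langle D,\mathbf t\rangle.$$

This contradicts the choice of $\varepsilon$.

(b) Let $\bar x$ be a cluster point of an orbit in $\Omega$, and suppose $D(\bar x)\ne0$. Then no step is zero. Since $\|D'\|\le\varepsilon$, each segment $[x^k,x^{k+1}]$ is aligned, even with $\varepsilon$ in place of $2\varepsilon$. If $k<l$ and $x^k,x^l$ are close enough to $\bar x$, then $[x^l,x^{k+1}]$ is aligned too. The polygon $x^{k+1},\dots,x^l,x^{k+1}$ contradicts (a).

Thus every cluster point is fixed. Consequently the steps tend to zero, and the compact set $\omega$ of cluster points is connected.

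(c) Suppose that $\omega$ has more than one point. Each $\bar x\in\omega$ is then a non-isolated zero of $D$. By (6), $D'(\bar x)$ has eigenvalues $0$ and $-\mu$, where $0<\mu<1$. Choose affine coordinates in which $D'(\bar x)=\operatorname{diag}(0,-\mu)$. Near $\bar x$, the zeros of the component $D_2$ form a $C^1$ graph $\Gamma$ over the first axis.

The continuum $\omega$ contains a non-degenerate continuum in each neighbourhood of $\bar x$, so it contains an arc of $\Gamma$. Move $\bar x$ to an interior point of that arc and choose the coordinates again. Now $D$ vanishes on all of $\Gamma$ near $\bar x$.

Integration along vertical segments from $\Gamma$ gives $D_1(x)=o(|D_2(x)|)$ as $x\to\bar x$. By the mean value theorem,

$$D_2(T(x))=(1-\mu+o(1))\,D_2(x).$$

While an orbit remains near $\bar x$, its steps are therefore bounded by a geometric sequence proportional to the first step. An orbit that comes close enough to $\bar x$ stays nearby and converges. This contradicts the assumption on $\omega$. ∎

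For differentiable objectives, the orbit need not be assumed to stay in $\Omega$.

**Theorem 3.2.** *Let $n=2$, let the norm be arbitrary, and let $G$ be $C^1$ and strictly log-concave. Given a bounded set, all orbits starting in it converge once $\alpha$ is small enough. Their limits tend uniformly to the maximizer as $\alpha\to0$.*

**Proof.** Choose $c>\min V$ with $V\le c$ on the given set. The set $\Omega=\{V\le c+1\}$ is convex, and it is compact because $G$ is integrable. By Lemma 3.1,

$$T(x)=x-d^2\big(\nabla V(x)+o(1)\big)$$

uniformly on $\Omega$. For small $\alpha$, we thus have $V(T(x))<V(x)$ where $c\le V\le c+1$, and $V(T(x))\le c+1$ where $V\le c$. Hence $T(\Omega)\subset\Omega$, and Theorem 3.1 applies. At a fixed point $\nabla V=o(1)$, which proves the last assertion. ∎

### 3.3. Results for non-Euclidean norms

Let $1\le m\le n-1$ and $F\in C^\infty(\mathbb R^m)$. The scalar equation of order $m$ with right-hand side $F$ is the system

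$$\dot z=Z(z),\qquad Z(z)=(z_2,\dots,z_m,F(z)).\tag{7}$$

Given $\varepsilon>0$, put $B=\{z\in\mathbb R^m:|z|\le1/\varepsilon\}$. We say that a continuous map $T$ *follows (7) with accuracy $\varepsilon$* if there are a compact set $\mathcal R\subset\mathbb R^n$, an affine map $P:\mathbb R^n\to\mathbb R^m$ and a number $0<\tau\le\varepsilon$ such that:

- **(F1)** $|PT(x)-Px-\tau Z(Px)|\le\varepsilon\tau$ for $x\in\mathcal R$.
- **(F2)** If $x\in\mathcal R$ and $PT(x)\in B$, then $T(x)\in\mathcal R$.
- **(F3)** There is a continuous map $\iota:B\to\mathcal R$ with $P\circ\iota=\mathrm{id}$ that sends interior points to interior points.

Thus $Px^k$ is an Euler scheme for (7), with a small error, for as long as it remains in $B$.

We first find the direction of the ridge. For a unit vector $\theta$, write $S=\langle\theta,Y\rangle$ and $Y'=Y-S\theta$, and set

$$p(\sigma)=\mathbb E\big[S\,|S+\sigma|\big],\qquad q(\sigma)=\mathbb E\big[Y'\,|S+\sigma|\big]\in\theta^\perp.$$

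Both functions are $C^1$, since $S$ has a density. The next lemma is a form of the classical Brunn–Blaschke characterization of ellipsoids by the centroids of parallel sections.

**Lemma 3.4.** *For a non-Euclidean norm there are $\theta$ and $\sigma_0$ with $q(\sigma_0)\ne0$, $q'(\sigma_0)\ne0$ and $p'(\sigma_0)>0$.*

**Proof.** Suppose that $q\equiv0$ for every $\theta$. For $f\in C_c^\infty(\mathbb R)$ we have $f(s)=\frac12\int|s+\sigma|f''(-\sigma)\,d\sigma$, so $\mathbb E[Y'f(S)]=0$. Since $S$ is bounded, $\mathbb E[Y'\sin(tS)]=0$ for all $t$. The characteristic function $\xi\mapsto\mathbb E\cos\langle\xi,Y\rangle$ therefore has a radial gradient and is constant on spheres. Then $K$ is a Euclidean ball, a contradiction.

Choose $\theta$ with $q\not\equiv0$, and let $s_*=\max_K\langle\theta,\cdot\rangle$. For $|\sigma|\ge s_*$ we have $q(\sigma)=0$, because $\mathbb EY'=\mathbb E[Y'S]=0$. For $|\sigma|<s_*$ we have $p'(\sigma)=2\,\mathbb E[S\,1_{S>-\sigma}]>0$. Any $\sigma_0$ at which $(|q|^2)'\ne0$ has the required properties. ∎

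We now construct a convex function for which every map close to a short step along $-X_\rho V$ follows (7). The motion along the ridge is a sliding motion in the sense of Filippov [3], with a nonlinear term of the kind studied by Jeffrey [7]. We steer it using the controller canonical form [10].

**Lemma 3.5.** *Let the norm be non-Euclidean, and let $m$, $F$ and $\varepsilon$ be given. There are a function $V(x)=|\langle\theta,x\rangle|+V_0(x)$, a compact convex set $Q$ not containing the minimizer of $V$, and $\delta\in(0,1)$ with the following properties.*

*(i) $V_0$ is smooth and strongly convex, and each of its derivatives of order at least two is bounded.*

*(ii) If $0<\rho\le\delta$, $0<t\le\delta\rho$, and a continuous map $T$ satisfies*

$$|T(x)-x+tX_\rho V(x)|\le\delta t\quad\text{on }Q,\tag{8}$$

*then $T$ follows (7) with accuracy $\varepsilon$. Moreover $\mathcal R\subset Q$, and $P$ does not depend on $\rho$, $t$ or $T$.*

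**Proof.** Take $\theta,\sigma_0$ from Lemma 3.4, and put $b=-q'(\sigma_0)$ and $\beta=p'(\sigma_0)$. Write $x=(u,s)\in\theta^\perp\times\mathbb R$.

(a) *The coordinates.* Choose an $m$-dimensional subspace $H\subset\theta^\perp$ containing $b$, and an orthonormal basis of $H$ in which $b$ has no zero coordinate. Let $A$ be diagonal in this basis with distinct positive entries, and let it be the identity on the orthogonal complement of $H$ in $\theta^\perp$. Write $u''$ for the component of $u$ in that complement.

By the Vandermonde determinant, $b,Ab,\dots,A^{m-1}b$ form a basis of $H$. Choose $c\in H$ such that $\langle c,(-A)^ib\rangle$ is $0$ for $0\le i<m-1$ and is $1$ for $i=m-1$. Define

$$Px=Pu=\big(\langle c,(-A)^{i-1}u\rangle\big)_{i=1}^m.$$

The restriction of $P$ to $H$ is invertible, since its matrix in the basis $(-A)^{j-1}b$ is anti-triangular with ones on the anti-diagonal. Hence

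$$U=\{u:Pu\in B,\ |u''|\le1\}$$

is compact and convex. Choose $w\in C_c^\infty(\theta^\perp)$ equal to $F(Pu)-\langle c,(-A)^mu\rangle$ on $U$. Then

$$P\big(w(u)b-Au\big)=Z(Pu),\qquad u\in U.\tag{9}$$

Fix $\zeta>0$ such that $(|b|+1)\zeta\le\min(1,\varepsilon/\|P\|)$.

(b) *The function.* For $\eta,\kappa\in(0,1)$ and $N>0$, put $a(u)=-p(\sigma_0)-\eta\beta w(u)$ and

$$V_0(u,s)=\frac\eta2\langle Au,u\rangle-\langle q(\sigma_0),u\rangle+a(u)\,\kappa\sin\frac s\kappa+Ns^2.$$

We choose the parameters in the order $\eta,\kappa,N,\delta$. For small $\kappa$, the $uu$-block of the Hessian is at least $\eta A/2$. The mixed entries are bounded, and the $ss$-entry is at least $2N-\sup|a|/\kappa$. Thus (i) holds for large $N$.

For $u\in U$ we have $\nabla_uV=-q(\sigma_0)+O(\eta)$, which is non-zero for small $\eta$. So the minimizer of $V$ lies outside $Q=U\times[-1,1]$.

(c) *The region.* Define a coordinate $e$ by

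$$s=\rho\big(\sigma_0+\eta(w(u)+e)\big),$$

and let $\mathcal R=\{u\in U,\ |e|\le\zeta\}$. For small $\delta$, this set lies in $Q$. Taking $u=(P|_H)^{-1}z$ and $e=0$ defines a map $\iota$ satisfying (F3).

The term $|s|$ contributes exactly $(q(s/\rho),p(s/\rho))$ to $X_\rho V$. On $\mathcal R$, the term $V_0$ contributes

$$\nabla V_0(u,0)+O(\rho)=\big(\eta Au-q(\sigma_0),\,a(u)\big)+O(\rho).$$

Expanding $p$ and $q$ at $\sigma_0$, we obtain on $\mathcal R$

$$-X_\rho V=\eta\big(w(u)b-Au+eb,\ -\beta e\big)+o(\eta)+O(\rho).$$

The term $o(\eta)$ is uniform in $\kappa,N,\rho$. The constant in $O(\rho)$ may depend on $\eta,\kappa,N$.

Take $\eta$ small, and finally $\delta$ small. By (8), the image $(u^+,s^+)$ of a point of $\mathcal R$ satisfies

$$\begin{aligned}u^+&=u+t\eta\big(w(u)b-Au+r_1\big),& |r_1|&\le(|b|+1)\zeta,\\ s^+&=s+t\eta(-\beta e+r_2),& |r_2|&\le\beta\zeta/2.\end{aligned}\tag{10}$$

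Together with (9), this proves (F1), with $\tau=t\eta\le\delta^2\le\varepsilon$.

Next, $|w(u^+)-w(u)|=O(t)$, which is at most $(t/\rho)\beta\zeta/2$ when $\delta$ is small. We may also assume $\beta t/\rho\le\beta\delta\le1$. Then (10) gives

$$|e^+|\le\Big(1-\frac{\beta t}\rho\Big)|e|+\frac{\beta t}\rho\,\zeta\le\zeta,\qquad |(u^+)''|\le(1-\tau)|u''|+\tau\le1.$$

This proves (F2). ∎

We can now prove the main result for non-Euclidean norms. In each part, one objective works for all small masses.

**Theorem 3.3.** *Let the norm be non-Euclidean, $1\le m\le n-1$, $F\in C^\infty(\mathbb R^m)$ and $\varepsilon>0$. There is an objective of each of the following two kinds for which $T_\alpha$ follows (7) with accuracy $\varepsilon$ for every sufficiently small $\alpha$.*

*(i) $G$ is strongly log-concave and smooth outside a hyperplane. The map $P$ does not depend on $\alpha$, and the regions $\mathcal R$ lie in a fixed compact set.*

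*(ii) $G$ is $C^\infty$ and strictly log-concave. The regions $\mathcal R$ shrink to the maximizer as $\alpha\to0$.*

**Proof.** Take $V,Q,\delta$ from Lemma 3.5. Translate and add a constant so that $\min V=V(0)=0$. The lemma remains true if $\delta$ is decreased, so we may assume $0\notin Q'=Q+2\delta K$.

Consider an objective $e^{-hW}$ with $h>0$ small, where $W$ differs from $V$ plus a constant by at most $\gamma$ on $Q'$. Take the mass $|K|\rho^n$, where $\rho\le\delta$. The objective is $1+O(h)$ on $Q'$, so (3) gives $d=\rho(1+O(h))$ on $Q$. By Lemma 3.1,

$$T(x)=x-h\rho^2\big(X_\rho V(x)+O(h)+O(\gamma/\rho)\big),\qquad x\in Q.\tag{11}$$

The constant in $O(h)$ depends only on $K$ and on bounds for $|W|$ and its Lipschitz constant on $Q'$. The constant in $O(\gamma/\rho)$ depends only on $K$.

(i) Take $W=V$, $\gamma=0$ and a small fixed $h$. Then (11) gives (8), with $t=h\rho^2$, for every $\rho\le\delta$.

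(ii) We place a smoothed copy of $V$ at each of a geometric sequence of scales. Put $4\mu=\min_{Q'}V>0$. Choose a ball $B_0$ about $0$ on which $V\le\mu$, and choose $\lambda\in(0,1)$ with $\lambda Q'\subset B_0$.

Let $V_\gamma$ be obtained from $V$ by replacing the term $|s|$ with $\sqrt{s^2+\gamma^2}$, where $0<\gamma\le\mu$. It is smooth and strongly convex, and $V\le V_\gamma\le V+\gamma$. Choose a smooth non-decreasing convex function $\psi$ that vanishes on $(-\infty,2\mu]$ and has slope $1$ on $[4\mu,\infty)$.

The function $W=\psi\circ V_\gamma$ is smooth and convex. It vanishes on $B_0$. It equals $V_\gamma$ plus a constant on $Q'$, and also outside a bounded set. Define

$$V_*(x)=\sum_{j\ge1}h_jW(\lambda^{-j}x),\qquad h_j=\exp(-j^2),\qquad G=e^{-V_*}.$$

The function $W$ and each of its derivatives grow at most quadratically, so the series converges locally uniformly with all derivatives. At each $x\ne0$, some term has a positive definite Hessian. Hence $V_*$ is smooth and strictly convex. It has its minimum at $0$ and grows quadratically, so $G$ is integrable.

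Put $W_j(x)=h_j^{-1}V_*(\lambda^jx)$. On $Q'$ the terms of index less than $j$ vanish, because their arguments lie in $B_0$. For $i\ge1$ we have $h_{j+i}/h_j\le\exp(-2j-i^2)$. Therefore $W_j\to W$ in $C^1(Q')$.

Given a small $\alpha$, choose $j$ so that

$$\rho=\lambda^{-j}(\alpha/|K|)^{1/n}\in(\lambda\delta,\delta].$$

Then $j\to\infty$ as $\alpha\to0$. The map $x\mapsto\lambda^{-j}T_\alpha(\lambda^jx)$ is the method for the objective $e^{-h_jW_j}$ and the mass $|K|\rho^n$. It satisfies (11) with $h=h_j$ and total error $O(\gamma/(\lambda\delta))+o(1)$.

Since $\lambda$ and $\delta$ were chosen before $\gamma$, we can fix $\gamma$ so small that (8) holds for all small $\alpha$. Lemma 3.5 applies. In the original variables the region lies in $\lambda^jQ$. ∎

**Remark.** Theorem 3.3 also holds for the damped map $x+\vartheta(T(x)-x)$, $0<\vartheta\le1$, since damping only replaces $t$ by $\vartheta t$ in (8). It holds as well for a sweep that updates one coordinate at a time, as proposed in [11]. Indeed, the intermediate points of a sweep lie within $O(t)$ of $x$, and $X_\rho V$ is $O(1/\rho)$-Lipschitz there. Since $t/\rho\le h$, the sweep satisfies (11) with larger constants. The examples below therefore apply to both variants.

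## 4. Examples

Suppose that $T$ follows (7). Join the points $Px^k$, placed at the times $k\tau$, by a polygon $z(t)$. On any fixed bounded set, (F1) gives $|\dot z-Z(z)|=O(\varepsilon)$.

Fix a compact set of initial values whose solutions exist on $[0,t_0]$. By Gronwall's inequality, a polygon passing through one of these values stays within $O(\varepsilon)$ of the corresponding solution for a time $t_0$. For small $\varepsilon$, (F2) keeps the orbit in $\mathcal R$ during that time. We use this comparison in both examples.

### 4.1. Permanent oscillation in dimension at least three

The first example shows that Theorems 3.1 and 3.2 fail in every higher dimension.

**Theorem 4.1.** *For every non-Euclidean norm on $\mathbb R^n$, $n\ge3$, there is a $C^\infty$ strictly log-concave objective with the following property. For every sufficiently small $\alpha$, all orbits from some non-empty open set stay in a bounded set independent of $\alpha$ and satisfy*

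$$\inf_k|x^{k+1}-x^k|>0.$$

*There is also a strongly log-concave objective, smooth outside a hyperplane, for which in addition the cluster sets of these orbits have diameter bounded below independently of $\alpha$.*

**Proof.** Take $m=2$ and $F(z)=-z_1+(1-|z|^2)z_2$. The only zero of $Z$ is the origin. The unit circle is a periodic orbit, and it is asymptotically stable because $\operatorname{div}Z=-2z_2^2$ has negative integral along it.

Choose a closed annulus $\mathcal A$ about the circle inside its basin, and a time $t_0$ at which the flow maps $\mathcal A$ into its interior. Apply Theorem 3.3 with $\varepsilon$ small. A polygon starting in $\mathcal A$ returns to $\mathcal A$ at every multiple of $t_0$, and it remains in a fixed compact set on which $|Z|\ge2\varepsilon$. By (F1),

$$|Px^{k+1}-Px^k|\ge\varepsilon\tau\quad\text{for all }k.$$

The set $\mathcal R\cap P^{-1}(\mathcal A)$ has interior points by (F3). This proves the first assertion.

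For small $\varepsilon$, the polygon also has diameter at least a fixed positive number on each time interval $[jt_0,(j+1)t_0]$. In Theorem 3.3(i) the map $P$ does not depend on $\alpha$, which gives the second assertion. ∎

### 4.2. Chaos in dimension at least four

With one more dimension, the successive amplitudes of the oscillation can approximate the iterates of a prescribed interval map.

**Theorem 4.2.** *For every non-Euclidean norm on $\mathbb R^n$, $n\ge4$, there is a $C^\infty$ strictly log-concave objective such that, for every sufficiently small $\alpha$, the map $T_\alpha$ has positive topological entropy on a compact forward-invariant set.*

**Proof.** Take $m=3$, and write $z_1=r\cos\phi$, $z_2=-r\sin\phi$ and $y=z_1+z_3$. System (7) becomes

$$\dot r=-y\sin\phi,\qquad\dot\phi=1-\frac yr\cos\phi,\qquad\dot y=z_2+F.$$

Let $g:[2,3]\to(2,3)$ be smooth, and extend $f(r)=(r-g(r))/2$ smoothly so that $|f|\le1/2$. For large $\Lambda$, let $\chi\ge0$ be smooth and $\pi$-periodic, supported in $(0,1/\Lambda)+\pi\mathbb Z$, with integral $\Lambda$ over a period. Choose $F$ so that, for $r\ge3/2$,

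$$\dot y=\dot\phi\,\chi(\phi)\big(f(r)\cos\phi-y\big).$$

As long as $r\ge3/2$, the condition $|y|\le1$ is preserved and implies $\dot\phi\ge1/3$.

Let $\Sigma=\{\phi\in\pi\mathbb Z,\ 2\le r\le3,\ |y|\le1\}$, and start in $\Sigma$ at $\phi=0$ with radius $r_0$. At $\phi=1/\Lambda$ we have

$$r=r_0+O(1/\Lambda),\qquad y=f(r_0)+O(1/\Lambda).$$

From then until $\phi=\pi$, the value $y$ is constant, $r$ is monotone, and $(z_1,z_2)$ moves on a circle centred at $(y,0)$. The radius at $\phi=\pi$ is therefore

$$r_0-2f(r_0)+O(1/\Lambda)=g(r_0)+O(1/\Lambda).$$

The other half-turn is the same, by the symmetry $z\mapsto-z$. For large $\Lambda$, each half-turn thus maps $\Sigma$ into its relative interior.

Fix a large $\Lambda$, and apply Theorem 3.3(ii) with $\varepsilon$ small. A polygon starting in $\Sigma$ has $\dot\phi\ge1/4$ and meets $\Sigma$ after every half-turn. Its successive radii there satisfy

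$$|r_{j+1}-g(r_j)|<0.05.\tag{12}$$

Now take $g(r)=2.5+0.45\sin(5\pi r)$. It maps each of $I_0=[2.1,2.3]$ and $I_1=[2.7,2.9]$ onto $[2.05,2.95]$. Start the algorithm on the arc $\iota(\{\phi=0,\ y=0,\ 2\le r\le3\})$. Each $r_j$ is continuous on this arc, because $T$ is continuous and the crossings are transversal.

If $r_j$ maps a subarc onto $I_0$ or $I_1$, then by (12) the values of $r_{j+1}$ on that subarc cover $I_0\cup I_1$. It therefore contains subarcs that $r_{j+1}$ maps onto $I_0$ and onto $I_1$. By induction, every word $(i_0,\dots,i_{j-1})\in\{0,1\}^j$ is realized by an orbit with $r_l\in I_{i_l}$ for all $l<j$.

For fixed $\alpha$, a half-turn takes at most some number $N_0$ of steps. If two of these orbits stay sufficiently close for $jN_0$ steps, then so do their polygons and their lifted angles. Since $\dot\phi\ge1/4$ and the speeds are bounded, their first $j$ crossing radii then differ by less than $\operatorname{dist}(I_0,I_1)$, and they have the same word. The required closeness does not depend on $j$.

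We thus have $2^j$ uniformly separated orbit segments of length $jN_0$. They lie in the compact forward-invariant set of points whose orbits remain in $\mathcal R$. The entropy on this set is at least $(\log2)/N_0$. ∎

## 5. Conclusion

For boxes of fixed proportions, and for every other non-Euclidean norm, dimension two is the exact limit of guaranteed convergence on differentiable strictly log-concave objectives with small constant mass. The algorithm can oscillate forever from dimension three on, and can be chaotic from dimension four on. Damping and coordinatewise updating do not remove these effects, whereas ellipsoidal neighbourhoods make the steps of (2) tend to zero. We have not decided whether the planar theorem extends to large masses, or whether chaos can occur for log-concave objectives in dimension three.
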